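# Square-summable stepsizes are necessary for the Block-Coordinate Incremental Gradient method at noisy regular minimizers of deep ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the block-coordinate incremental gradient method (BIG) on unregularized, bias-free ReLU networks, with one block per layer. Consider a regular local minimizer, which in particular is nondegenerate up to the rescaling of hidden units, whose residuals act as noise in a sense that we quantify. Suppose that there are at least three layers, updated in forward or backward order. We prove that the iterates of BIG, inner ones included, can remain near this minimizer, even up to rescaling, only if the stepsizes are square summable. No boundedness of the iterates is assumed. Conversely, nonsummable stepsizes with a small sum of squares give local convergence. The ordinary incremental gradient method converges locally to the minimum value with any small, vanishing, nonsummable stepsizes. The difference comes from an exact identity, by which sequential updates transfer norm between layers. For the squared loss on repeated inputs with noisy labels, one hidden layer and the backward order, we also prove an error floor that is independent of the width, the starting point and the small constant stepsize.

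**Keywords** Incremental gradient · Block-coordinate decomposition · ReLU networks · Stepsize conditions

## 1 Introduction

This paper concerns the long-run behaviour of two methods for the finite-sum problem

$$\underset{w\in\mathbf R^n}{\text{minimize}}\quad f(w)=\sum_{h=1}^H f_h(w), \tag{1}$$

where $w$ collects the weights of a neural network with $L$ layers and $f_h$ is the loss on one sample or minibatch. During epoch $k$, the incremental gradient method (IG) takes one gradient step with stepsize $\alpha_k$ on each term. The block-coordinate incremental gradient method (BIG) splits that step into $L$ consecutive steps, one per layer, and recomputes the partial gradient before each of them.

BIG was used for deep networks by Palagi and Seccia (2020) and analysed by Palagi and Seccia (2021). They showed that an epoch is a gradient step with an error of order $\alpha_k^2$, so that the results of Bertsekas and Tsitsiklis (2000) and Solodov (1998) apply. Under global Lipschitz and growth conditions, accumulation points are stationary if

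$$\sum_k\alpha_k=\infty,\qquad \sum_k\alpha_k^2<\infty. \tag{2}$$

If the stepsizes tend to a small $\alpha>0$ and the iterates stay in a fixed bounded set, some accumulation point is $O(\alpha)$-stationary. The stochastic counterpart of BIG was analysed by Xu and Yin (2015), also under a boundedness assumption.

These guarantees are the same as those of IG, and they leave two questions open. Do they describe what happens on neural networks, where global Lipschitz constants do not exist and boundedness has to be proved? Does the decomposition change the behaviour of the method at all when the stepsize is small? The second condition in (2) is a natural test. For incremental methods on smooth problems it is known to be stronger than needed, since $\sum_k\alpha_k^3<\infty$ suffices under standard assumptions (Nguyen et al. 2021; Li et al. 2023).

We answer both questions for unregularized, bias-free ReLU networks. The following table gives our results at a regular minimizer (Definition 1) with a small noise defect (see (9)), for $L\ge3$ and the forward or backward order of the layers. The stepsizes are nonsummable, "near" is understood up to rescaling, and inner iterates are counted. The positive entries assume a nearby starting point and small enough stepsizes.

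| Stepsizes | IG | BIG |
|---|---|---|
| $\sum\alpha_k^2<\infty$ | $f\to f^*$ | $f\to f^*$ |
| $\alpha_k\to0$, $\sum\alpha_k^2=\infty$ | $f\to f^*$ | no run stays near the minimizer |
| $\alpha_k=\alpha$ | $\limsup f\le f^*+C\alpha^2$ | no run stays near the minimizer |

The main result is Theorem 1, which gives the two negative entries. The neighbourhood that BIG must leave does not depend on the stepsizes, so a smaller constant stepsize only postpones the failure. Condition (2) is therefore exact for BIG at these minimizers, although it is not for IG. We also prove results that need no regularity, for repeated inputs with noisy labels (Proposition 5). A function-preserving normalization after each epoch restores the local guarantee of IG (Proposition 3).

Our starting point is the balance law of Du et al. (2018): gradient flow conserves, at each hidden unit, the difference between the squared norms of the incoming and outgoing weights. Finite steps break this law (Kunin et al. 2021). Ziyin et al. (2024) showed that gradient noise then drives simultaneous updates towards an equilibrium, and Li et al. (2022) gave a general framework for such slow motions. Our Proposition 1 on IG is a deterministic version of that mechanism, valid for all time. For sequential updates we find that one sign changes, and the restoring force becomes a transfer of norm in a fixed direction.

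Other effects of sequential updates are known. Rosca et al. (2021) derive modified equations for alternating updates in games. Tsiolis et al. (2025) show that reusing a sample across layers can speed up the first phase of learning a single-index model. Zhu et al. (2026) compare simultaneous and sequential block updates over a finite horizon. To our knowledge, no earlier result shows that square summability is necessary for a layerwise method where it is unnecessary for the simultaneous one.

Section 2 describes the networks and treats IG. Section 3 proves the results on BIG. Section 4 solves an example and discusses the assumptions, and Section 5 concludes. Two auxiliary proofs are in the Appendix.

**Notation.** We write $w_A$ for the subvector indexed by $A$, and $[w]_A$ for the vector that agrees with $w$ on $A$ and vanishes elsewhere. Epoch $k$ starts at $w^k$ and ends at $w^{k+1}$. The *points of a run* are all its iterates, inner ones included, and limits without an index are taken along them. Each term is used once per epoch, in an order that may change between epochs. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on the problem and on the minimizer considered.

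## 2 Background on ReLU networks and their rescalings

The network is $x\mapsto W_L\sigma(W_{L-1}\cdots\sigma(W_1x))$, with $L\ge2$ and $\sigma(z)=\max\{z,0\}$. We view it as a graph with input units at level $0$, a total of $m$ hidden units at levels $1,\dots,L-1$, and output units at level $L$. The $n$ weights $w_e$ are indexed by the edges, and the block $\ell_j$ consists of the edges entering level $j$. The edges entering and leaving unit $i$ form the sets $\mathrm{in}(i)$ and $\mathrm{out}(i)$.

Let $\phi_h(w)$ be the vector of outputs on minibatch $h$, and let $f_h=g_h\circ\phi_h$ with $g_h$ of class $C^3$. Derivatives are computed by backpropagation with $\sigma'(0)=0$. The *activation pattern* records which preactivations are positive on which training inputs.

Each output is a sum, over active paths, of an input coordinate times a product of weights. Hence $\phi_h$ is linear in each layer while the pattern is fixed, and

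$$\psi_{ih}:=\sum_{e\in \mathrm{in}(i)}w_e\,\partial_e\phi_h=\sum_{e\in \mathrm{out}(i)}w_e\,\partial_e\phi_h,\qquad \sum_{e\in\ell_j}w_e\,\partial_e\phi_h=\phi_h \tag{3}$$

for every hidden unit $i$ and layer $j$. In particular, the *imbalance*

$$Q_i(w)=\|w_{\mathrm{in}(i)}\|^2-\|w_{\mathrm{out}(i)}\|^2$$

satisfies $\nabla Q_i^T\nabla f_h=0$. We write $Q=(Q_i)\in\mathbf R^m$.

Extend a vector $t\in\mathbf R^m$ by zero to the input and output units. For an edge $e$ from $a$ to $b$, put $t_e=t_b-t_a$ and $\lambda_e=\exp(t_e)$. The *rescaling* $(t\cdot w)_e=\lambda_ew_e$ preserves the activation pattern, $\phi_h$ and $\psi_{ih}$, while

$$\partial_e\phi_h(t\cdot w)=\lambda_e^{-1}\partial_e\phi_h(w). \tag{4}$$

**Definition 1** A local minimizer $w^*$ of $f$ is *regular* if:

- (R1) no preactivation of a hidden unit vanishes on a training input;
- (R2) $G_e:=\sum_h(\partial_ef_h(w^*))^2>0$ for every edge $e$;
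- (R3) the kernel of $\nabla^2f(w^*)$ has dimension $m$.

Condition (R2) says that every weight receives some gradient noise. Condition (R3) says that the rescalings are the only flat directions. It is related to the local identifiability studied by Bona-Pellissier et al. (2022).

By (R1) and (R2), every hidden unit has a nonzero incoming and a nonzero outgoing weight at $w^*$. It therefore lies on an input–output path along which $w_e^*\neq0$. We call such paths *supported*.

Fix a regular minimizer, let $f^*=f(w^*)$, and define

$$d(w)=\inf_t\|t\cdot w-w^*\|,\qquad \mathcal T_\epsilon=\{w: d(w)<\epsilon\}.$$

The tube $\mathcal T_\epsilon$ consists of all points $t\cdot v$ with $\|v-w^*\|<\epsilon$, and it is unbounded.

**Lemma 1** *There is $\epsilon_1>0$ such that the following hold on $\mathcal T_{\epsilon_1}$.*

*(a) The activation pattern is constant, and $c\,d^2\le f-f^*\le C\,d^2$.*

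*(b) On any set of points $w=t\cdot v$ with $\|v-w^*\|<\epsilon_1$, if one of $w$, $t$, $Q(w)$ is bounded, then all three are.*

*(c) On each bounded subset, $\|\nabla f\|^2\ge c\,(f-f^*)$, with $c$ depending on the subset.*

*Proof* Take $\epsilon_1$ smaller than half of every nonzero $|w_e^*|$. We have

$$t^TQ(t\cdot v)=\sum_e t_e\exp(2t_e)v_e^2,$$

and every summand is bounded below. A supported path through a unit with $|t_i|=\|t\|_\infty$ contains an edge with $t_e\ge\|t\|_\infty/L$. Thus

$$\|t\|_\infty\|Q\|_1\ge c\|t\|_\infty\exp(2\|t\|_\infty/L)-C.$$

So bounded $Q$ implies bounded $t$. The other implications in (b) are immediate.

Supported paths also show that the orbit $\{t\cdot w^*\}$ has an $m$-dimensional tangent space at $w^*$. The orbit consists of stationary points, so by (R3) this space is the kernel of the Hessian. The Hessian is positive definite on its orthogonal complement $\mathcal N$.

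By the inverse function theorem, every $v$ near $w^*$ equals $t'\cdot(w^*+u)$ with small $t'$ and small $u\in\mathcal N$. Then $f(v)-f^*$ is comparable to $\|u\|^2$, while $d(v)\le\|u\|$ and $\|\nabla f(w^*+u)\|\ge c\|u\|$. Also $f(v)-f^*\le C\|v-w^*\|^2$. With (R1), (4) and (b), these facts give (a) and (c). □

The next lemma is the local form of the usual analysis of gradient methods with errors.

**Lemma 2** *Let $K\subset\mathcal T_{\epsilon_1}$ be bounded and let $0<\epsilon\le\epsilon_1$. There are $\beta,\bar\alpha>0$ with the following property. Run IG or BIG with $\alpha_k\le\bar\alpha$ and $f(w^0)\le f^*+\beta$. If $w^0,\dots,w^k\in K$, then all points of epoch $k$ lie in $\mathcal T_\epsilon$ and within $C\alpha_k$ of $w^k$, and*

$$w^{k+1}=w^k-\alpha_k\nabla f(w^k)+O(\alpha_k^2). \tag{5}$$

*If all $w^k$ lie in $K$ and $\sum_k\alpha_k=\infty$, then*

$$\limsup\,(f-f^*)\le C\limsup_{k\to\infty}\alpha_k^2. \tag{6}$$

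*The constants $C$ and those in $O(\cdot)$ depend on $K$ but not on $\epsilon$.*

*Proof* By Lemma 1(a), choose $\beta$ so that $f\le f^*+\beta$ implies $d<\epsilon/2$ on $\mathcal T_{\epsilon_1}$. Suppose that $w^k\in K$ and $f(w^k)\le f^*+\beta$.

Lemma 1(b) gives $d(w)\le d(w^k)+C\|w-w^k\|$. Hence the gradients $\nabla f_h$ are bounded and Lipschitz on a ball of fixed radius around $w^k$. For small $\bar\alpha$ the epoch stays within $C\alpha_k$ of $w^k$, and hence in $\mathcal T_\epsilon$. Each partial gradient used differs by $O(\alpha_k)$ from its value at $w^k$, which proves (5).

Taylor's formula, Young's inequality and Lemma 1(c) now give

$$f(w^{k+1})-f^*\le(1-c\alpha_k)(f(w^k)-f^*)+C\alpha_k^3.$$

For small $\bar\alpha$ the right-hand side is at most $\beta$, so the argument can be repeated. The recursion yields (6) at the points $w^k$. The bound on $d(w)$ and Lemma 1(a) extend it to the inner points. □

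### 2.1 Incremental Gradient near a regular minimizer

By Lemma 2, it suffices to show that the iterates do not escape along the rescalings.

**Proposition 1** (Stability of IG) *Let $w^*$ be regular and let $\epsilon>0$. If $w^0$ is close enough to $w^*$, $\sup_k\alpha_k$ is small enough and $\sum_k\alpha_k=\infty$, then the run of IG is bounded, lies in $\mathcal T_\epsilon$ and satisfies (6).*

*Proof* Put

$$N(t)=\|t\cdot w^*\|^2,\qquad S(t)=\sum_eG_e\exp(-2t_e).$$

Supported paths show that $\nabla^2N$ is positive definite. The map $q(t)=Q(t\cdot w^*)=\frac12\nabla N(t)$ is proper by Lemma 1(b), so it is a diffeomorphism of $\mathbf R^m$. The function $S$ is convex. It is coercive by (R2), because some edge has $t_e\le-\|t\|_\infty/L$.

Define $\tau(w)=q^{-1}(Q(w))$ and

$$K=\{w\in\mathcal T_{\epsilon_1}: S(\tau(w))\le S(0)+2\}.$$

This is a bounded neighbourhood of $w^*$. We apply Lemma 2 to it, decreasing $\epsilon$ if necessary.

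Suppose that $w^0,\dots,w^k\in K$, and write $w^k=t\cdot v$ with $\|v-w^*\|<\epsilon$. Then $\tau:=\tau(w^k)=t+O(\epsilon)$. Since $\nabla Q_i^T\nabla f_h=0$, an IG step $\Delta$ changes $Q_i$ by exactly

$$\|\Delta_{\mathrm{in}(i)}\|^2-\|\Delta_{\mathrm{out}(i)}\|^2. \tag{7}$$

By (4), the epoch therefore changes $Q$ by $\alpha_k^2\big(-\frac12\nabla S(\tau)+O(\epsilon+\alpha_k)\big)$. It changes $S\circ\tau$ by

$$-\alpha_k^2\Big(\nabla S(\tau)^T\nabla^2N(\tau)^{-1}\nabla S(\tau)+O(\epsilon+\alpha_k)\Big).$$

On the compact set $S(0)+1\le S\le S(0)+2$, convexity gives $\nabla S\ne0$, so the change is negative there for small $\epsilon$ and $\alpha_k$. Where $S\le S(0)+1$, the change is at most $1$. Hence $w^{k+1}\in K$, and Lemma 2 concludes the proof. □

## 3 The block-coordinate incremental gradient method on ReLU networks

Algorithm 1 states the method. The order $1,\dots,L$ of the layers is called *forward*, and the order $L,\dots,1$ is called *backward*.

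**Algorithm 1** BIG with one block per layer

```
Fix an order of the layers and a starting point w
for k = 0, 1, 2, ... do
    for each term h do
        for each layer j, in the fixed order, do
            w ← w − α_k [∇f_h(w)]_{ℓ_j}
```

The following identity replaces (7). Its two squares have the same sign.

**Proposition 2** (Transfer of norm) *Let two consecutive steps on $f_h$, with stepsize $\alpha$, lead from $w$ to $w'$ and then to $w''$, updating layer $p$ and then layer $q$. Assume that $w$ and $w'$ have the same activation pattern, as is always the case if $p=L$. Choose $A,A',\psi$ in one of two ways:*

- *$A=\ell_p$, $A'=\ell_q$ and $\psi=\phi_h$;*
- *for adjacent layers and a hidden unit $i$ between them, $A$ and $A'$ are the edges of $\ell_p$ and $\ell_q$ that meet $i$, and $\psi=\psi_{ih}$.*

*Put $\Delta=w''-w$, $r=\nabla g_h(\phi_h(w))$ and $r'=\nabla g_h(\phi_h(w'))$. Then the two steps change $\|w_{A'}\|^2-\|w_A\|^2$ by*

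$$\|\Delta_A\|^2+\|\Delta_{A'}\|^2+2\alpha\,(r-r')^T\psi(w'). \tag{8}$$

*Proof* By linearity in layer $p$, we have $\partial_e\phi_h(w)=\partial_e\phi_h(w')$ for $e\in\ell_p$. Expanding both squared norms at the middle point $w'$ and using (3), we get

$$\begin{aligned}
\|w'_A\|^2-\|w_A\|^2&=2{w'_A}^T\Delta_A-\|\Delta_A\|^2=-2\alpha\, r^T\psi(w')-\|\Delta_A\|^2,\\
\|w''_{A'}\|^2-\|w'_{A'}\|^2&=2{w'_{A'}}^T\Delta_{A'}+\|\Delta_{A'}\|^2=-2\alpha\, {r'}^T\psi(w')+\|\Delta_{A'}\|^2.
\end{aligned}$$

Subtracting the first line from the second gives (8). □

To control the last term of (8), define at $w^*$

$$B_{ei}=\sum_h\partial_ef_h\;\psi_{ih}^T\,\nabla^2g_h(\phi_h)\,\partial_e\phi_h,\qquad \eta=\max_{e,i}\frac{|B_{ei}|}{G_e}. \tag{9}$$

Let $B_e$ be the same sum with $\phi_h$ in place of $\psi_{ih}$. We call $\eta$ the *noise defect*.

For the squared loss on single samples, with residuals $r_h$, these quantities are $G_e=\sum_hr_h^2(\partial_e\phi_h)^2$ and $B_{ei}=\sum_hr_h\psi_{ih}(\partial_e\phi_h)^2$. So $\eta$ is small when the residuals are nearly uncorrelated with finitely many functions of the input. Section 4 gives models in which $\eta=0$, and models in which $\eta\to0$ as $H$ grows.

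Let $D_e^k$ be the sum of the squares of the $H$ increments of $w_e$ during epoch $k$.

**Lemma 3** *Let $w^*$ be regular and let $\epsilon$ be small enough. Suppose that all points of epoch $k$ of BIG lie in $\mathcal T_\epsilon$. Write $w^k=t\cdot v$ with $\|v-w^*\|<\epsilon$, and let $\lambda_e=\exp(t_e)$. Then*

$$\alpha_k\lambda_e^{-2}=O(\epsilon),\qquad D_e^k=\alpha_k^2\lambda_e^{-2}\big(G_e+O(\epsilon)\big). \tag{10}$$

*Summed over the epoch, the last term of (8) equals*

$$2\alpha_k^2\sum_{e\in\ell_p}\lambda_e^{-2}\big(B_{ei}+O(\epsilon)\big), \tag{11}$$

*with $B_e$ in place of $B_{ei}$ in the case of whole layers. The constants do not depend on $t$ or $\alpha_k$.*

*Proof* Let $t'\cdot v'$ and $t''\cdot v''$ be consecutive points, with $v'$ and $v''$ within $\epsilon$ of $w^*$. They differ in one layer at most. On each edge outside that layer with $w_e^*\ne0$,

$$\exp(t''_e-t'_e)=v'_e/v''_e=1+O(\epsilon).$$

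Every hidden unit is joined to an input or an output unit by such edges, since one of the two parts of a supported path avoids the updated layer. Hence $t''-t'=O(\epsilon)$.

An epoch has $HL$ steps, so all its points have the form $t\cdot(w^*+O(\epsilon))$ with the same $t$. The increment of $w_e$ on term $h$ is therefore $\lambda_eO(\epsilon)$. By (4) it also equals

$$\Delta_e=-\alpha_k\lambda_e^{-1}\big(\partial_ef_h(w^*)+O(\epsilon)\big).$$

By (R2), some $h$ has $\partial_ef_h(w^*)\ne0$, and comparing the two expressions gives the first part of (10). Squaring and summing gives the second.

Finally, linearity in layer $p$ and the integral form of the mean value theorem give

$$r-r'=-\big(\nabla^2g_h(\phi_h(w^*))+O(\epsilon)\big)\sum_{e\in\ell_p}\Delta_e\,\partial_e\phi_h(w).$$

Here $\partial_e\phi_h(w)=\lambda_e^{-1}(\partial_e\phi_h(w^*)+O(\epsilon))$, and $\psi(w')=\psi(w^*)+O(\epsilon)$. Substituting and summing over $h$ proves (11). □

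### 3.1 BIG with diminishing stepsize

The main result allows any starting point and any positive stepsizes.

**Theorem 1** (Necessity of square summability) *Let $w^*$ be a regular minimizer with $\eta\le\frac1{16}(2n)^{-L-1}$. There is $\epsilon>0$ with the following property. If all but finitely many points of a run of BIG, in forward or backward order, lie in $\mathcal T_\epsilon$, then*

$$\sum_k\alpha_k^2<\infty\quad\text{if }L\ge3,\qquad\qquad \sup_k\frac{\sum_{l<k}\alpha_l^2}{\log(2+1/\alpha_k)}<\infty\quad\text{if }L=2.$$

*Proof* Consider first the backward order. After discarding finitely many epochs, the whole run lies in $\mathcal T_\epsilon$. Assume that $\sum_k\alpha_k^2=\infty$, since otherwise there is nothing to prove. Put

$$\theta=\frac1{8n},\qquad \nu=\frac{\theta}{(2n)^L},$$

so that $\eta\le\nu/4$. Choose $\epsilon$, independently of the run, so small that (11) is at most $\nu\sum_eD_e^k$ in absolute value for every hidden unit.

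Choose $E_0\ge1$ with $|Q_i(w^0)|\le\nu E_0$ for all $i$, and define

$$E_{e,k}=\sum_{l<k}D_e^l,\qquad E_k=E_0+\sum_eE_{e,k}.$$

Summing (8) over the first $k$ epochs gives, for every hidden unit,

$$\Big|Q_i(w^k)-\sum_{e\in\mathrm{in}(i)\cup\mathrm{out}(i)}E_{e,k}\Big|\le\nu E_k. \tag{12}$$

Below, $w$, $t$ and $\lambda_e$ refer to the point $w^k$. Put $\Lambda_k=\max_e\lambda_e^{-2}$. The product of the $\lambda_e$ along an input–output path is $1$, so $\Lambda_k\ge1$. By (10),

$$\alpha_k\Lambda_k\le C,\qquad c\,\alpha_k^2\Lambda_k\le E_{k+1}-E_k\le C\alpha_k^2\Lambda_k\le C. \tag{13}$$

In particular $E_k\to\infty$. We show in three steps that $\Lambda_k\ge cE_k^{L-1}$ for large $k$.

*Step 1: large incoming weights propagate back to the input.* We claim that, for a hidden unit $i$ at level $j$,

$$\|w_{\mathrm{in}(i)}\|^2\ge\theta E_k\quad\Longrightarrow\quad\exp(2t_i)\ge cE_k^{\,j}. \tag{14}$$

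Suppose that a unit has incoming squared norm at least $M\ge2n\nu E_k$. One of its incoming edges then has $w_e^2\ge M/n$. If the tail $a$ of this edge is hidden, (12) gives

$$\|w_{\mathrm{in}(a)}\|^2\ge\|w_{\mathrm{out}(a)}\|^2-\nu E_k\ge M/(2n).$$

Start with $M=\theta E_k=(2n)^L\nu E_k$ and repeat until an input unit is reached. This produces a path of $j$ edges ending at $i$, each with $w_e^2\ge\nu E_k$. Since $w_e^2\le C\lambda_e^2$, and the $\lambda_e$ on the path multiply to $\exp(t_i)$, the claim follows.

*Step 2: a matching upper bound.* Let $e$ join a hidden unit $i$ to an output unit. If $w_e^2\ge2E_k$, then $\|w_{\mathrm{in}(i)}\|^2\ge E_k$ by (12), and (14) gives $w_e^2\le C\exp(-2t_i)\le C$. In either case $w_e^2\le CE_k$.

By (12), every hidden unit satisfies $\|w_{\mathrm{in}(i)}\|^2\le\|w_{\mathrm{out}(i)}\|^2+2E_k$. Descending through the levels, we obtain $w_e^2\le CE_k$ for all edges. On a supported path $\lambda_e^2\le Cw_e^2$. Hence every unit $a$ at a level $j<L$ satisfies

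$$\exp(2t_a)\le CE_k^{\,j}. \tag{15}$$

*Step 3: the output layer accounts for at least half of $E_k$.* Let $e$ lead from $a$ to a hidden unit $b$ at level $j$, and put $u_k=E_{e,k}-2\theta E_k$. If $u_k\ge0$, then (12) gives $\|w_{\mathrm{in}(b)}\|^2\ge\theta E_k$. By (14) and (15),

$$\lambda_e^{-2}=\exp(2t_a-2t_b)\le CE_k^{\,j-1}/E_k^{\,j}=C/E_k.$$

Then (10), (13) and $\Lambda_k\ge1$ give $D_e^k\le(C/E_k)(E_{k+1}-E_k)$. For large $k$ this implies $u_{k+1}\le u_k$. If instead $u_k<0$, then $u_{k+1}\le C$ by (13). So the sequence $u_k$ is bounded above.

The edges entering hidden units thus contribute to $E_k$ at most $2n\theta E_k=E_k/4$, plus a constant that depends on the run. For large $k$ the edges of $\ell_L$ contribute at least $E_k/2$. One of them, say $e$ with tail $i$, has $E_{e,k}\ge4\theta E_k$. By (12), the hypothesis of (14) holds at $i$, and

$$\Lambda_k\ge\lambda_e^{-2}=\exp(2t_i)\ge cE_k^{L-1}. \tag{16}$$

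*Conclusion.* For large $k$, (13) and (16) give

$$E_k+c\,\alpha_k^2E_k^{L-1}\le E_{k+1}\le2E_k.$$

If $L\ge3$, then $1/E_k-1/E_{k+1}\ge c\alpha_k^2$. The left-hand side is summable, which contradicts $\sum_k\alpha_k^2=\infty$.

If $L=2$, then $\log E_{k+1}-\log E_k\ge c\alpha_k^2$, while $E_k\le C/\alpha_k$ by (13) and (16). Summing gives the stated bound.

For the forward order, (12) holds with $-Q_i$ in place of $Q_i$. The rest of the proof uses only (10), (12), the supported paths and the formula $w_e=\lambda_ev_e$. It applies unchanged after reversing all edges and replacing $t$ by $-t$. □

Thus the stepsizes $\alpha_k=\alpha_0(k+1)^{-\gamma}$ are excluded for $0\le\gamma\le1/2$ when $L\ge3$, and for $0\le\gamma<1/2$ when $L=2$. The next result gives a converse and a remedy.

**Proposition 3** (Stability of BIG) *Let $w^*$ be regular and let $\epsilon>0$. Let $w^0$ be close enough to $w^*$, and let $\sum_k\alpha_k=\infty$. For any order of the layers, the run of BIG is bounded, lies in $\mathcal T_\epsilon$ and satisfies (6) in each of the following cases.*

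*(a) The sum $\sum_k\alpha_k^2$ is small enough.*

*(b) The supremum $\sup_k\alpha_k$ is small enough, and after each epoch the hidden units are rescaled, from level $1$ upwards, so that $\|w_{\mathrm{in}(i)}\|=1$.*

*Proof* For (a), apply Lemma 2 to $K=\{w\in\mathcal T_{\epsilon_1}:\|Q(w)-Q(w^*)\|\le1\}$, which is bounded by Lemma 1(b). By (5) and $\nabla Q_i^T\nabla f=0$, an epoch changes $Q$ by $O(\alpha_k^2)$. So the points $w^k$ never leave $K$.

For (b), the normalization at a point $t\cdot v$ of the tube reads

$$\exp(2t_b)\sum_{e=(a,b)}\exp(-2t_a)v_e^2=1$$

for each hidden unit $b$. Every $\|v_{\mathrm{in}(b)}\|$ is bounded and bounded away from zero, so induction on the level bounds $t$. Let $K$ consist of these normalized points and a small ball around $w^*$. Rescaling changes neither $f$ nor $d$, so the proof of Lemma 2 applies to every epoch. □

Under the assumptions of Theorem 1, let $L\ge3$ and $\sum_k\alpha_k=\infty$. We conclude that *some run of BIG, started at some epoch, satisfies $d\to0$ if and only if $\sum_k\alpha_k^2<\infty$.*

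### 3.2 BIG with stepsize bounded away from zero

For these stepsizes a much weaker noise condition suffices, and the order of the layers is arbitrary.

**Proposition 4** (Instability in any order) *Let $w^*$ be regular and $L\ge2$. Fix any order of the layers, and assume that $G_e+2B_e>0$ for all edges $e$ of the layer updated first. There is $\epsilon>0$ such that every run of BIG with $\inf_k\alpha_k>0$ has infinitely many points outside $\mathcal T_\epsilon$.*

*Proof* Suppose that the run eventually lies in $\mathcal T_\epsilon$, and let $p,q$ be the first two layers of the order. For small $\epsilon$, (8), (10) and (11) show that each late epoch increases $\|w_{\ell_q}\|^2-\|w_{\ell_p}\|^2$ by at least $c\alpha_k^2\sum_{e\in\ell_p}\lambda_e^{-2}$.

By (10), all the $t_e$ are bounded below along the run. They sum to zero on each input–output path, so $t$ is bounded. Hence the run is bounded, while the increase per epoch is bounded away from zero. This is a contradiction. □

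Leaving the tube has a definite cost in the objective.

**Corollary 1** (The loss rises) *Assume the hypotheses of Theorem 1 with $L\ge3$ and $\sum_k\alpha_k^2=\infty$, or those of Proposition 4 with $\inf_k\alpha_k>0$. There is $\delta>0$, independent of the stepsizes, with the following property. If the stepsizes are nonincreasing, $\alpha_0$ is small enough and $w^0$ is close enough to $w^*$, then $f\ge f^*+\delta$ at some point of the run.*

*Proof* Both results remain true when $\epsilon$ is decreased. Fix a small $\epsilon$. By the choice of $w^0$ and $\alpha_0$, epoch $0$ lies in $\mathcal T_\epsilon$. The first point $w$ outside the tube therefore belongs to an epoch $k\ge1$.

Let $t$ be the rescaling associated with epoch $k-1$ in Lemma 3. By (10) and monotonicity, $\alpha_k\lambda_e^{-2}=O(\epsilon)$. As in the proof of that lemma, the point preceding $w$ is $t\cdot v$ with $v=w^*+O(\epsilon)$. By (4), the next step changes $v$ by $O(\epsilon)$. Thus $\epsilon\le d(w)\le C\epsilon<\epsilon_1$, and Lemma 1(a) gives $f(w)\ge f^*+c\epsilon^2$. □

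Overparametrized networks need not have regular minimizers, so we add a global result that does not use them. Consider a scalar output and the squared loss $f_h=\frac12(\phi_h-y_h)^2$ on samples $(x_h,y_h)$. Let $\bar y_h$ be the mean label of the samples with input $x_h$. Then

$$f=f_0+\tfrac12\sum_h(\phi_h-\bar y_h)^2,\qquad f_0=\tfrac12\sum_h(y_h-\bar y_h)^2.$$

So $f_0$ is the optimal value whenever the network can fit the mean labels.

**Proposition 5** (An error floor at every width) *Assume that $x_h\ne0$ and $y_h\ne\bar y_h$ for all $h$, and that some $\bar y_h$ is nonzero. There is $\delta>0$, depending only on the data, such that BIG in backward order satisfies $\limsup f\ge f_0+\delta$ in each of the following cases.*

*(a) $L=2$, the width and the starting point are arbitrary, and $0<\inf_k\alpha_k\le\sup_k\alpha_k\le\bar\alpha$, where $\bar\alpha$ depends only on the data.*

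*(b) $L\ge2$, the run lies in a bounded set $D$, $\sum_k\alpha_k^2=\infty$ and $\sup_k\alpha_k\le\bar\alpha_D$, where $\bar\alpha_D$ depends on the problem and on $D$.*

*Proof* Put $\xi_h=\bar y_h-y_h$ and $\delta=\epsilon^2/2$, where $\epsilon$ is small in terms of the data. If the conclusion fails, then eventually $|\phi_h-\bar y_h|\le\epsilon$ for all $h$ at all points. We discard the earlier epochs. In this proof $c$ and $C$ depend only on the data.

Let $z_h$ be the vector of activations at level $L-1$ when the visit to sample $h$ begins, and put $P=\|w_{\ell_{L-1}}\|^2-\|w_{\ell_L}\|^2$. Since $r-r'=\alpha_kr\|z_h\|^2$, identity (8) shows that the visit changes $P$ by

$$\|\Delta_{\ell_{L-1}}\|^2+\alpha_k^2\|z_h\|^2\big(\xi_h^2+2\xi_h\bar y_h+O(\epsilon)\big).$$

Let $z_h^k$ be the same activations at $w^k$. Put $Z_k=\sum_h\|z_h^k\|^2$, $\zeta_k=\max_h\|z_h-z_h^k\|$ and $V_k=\sum_{e\in\ell_{L-1}}D_e^k$. The $\xi_h$ sum to zero over the samples with a common input, so $\sum_h\xi_h\bar y_h\|z_h^k\|^2=0$. Replacing $z_h$ by $z_h^k$ and using Young's inequality, we obtain

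$$P(w^{k+1})-P(w^k)\ge V_k+\alpha_k^2\big(cZ_k-C\zeta_k^2\big). \tag{17}$$

On a bounded run $P$ is bounded. Moreover, $Z_k$ has a positive lower bound depending only on the data and on the bound for $W_L$, because some $\phi_h=W_Lz_h^k$ stays away from zero. In case (b) we also have $\zeta_k\le C_D\alpha_k$. For small $\bar\alpha_D$, (17) then contradicts $\sum_k\alpha_k^2=\infty$.

In case (a), $\zeta_k^2\le CV_k$, so for small $\bar\alpha$ the right-hand side of (17) is at least $c\alpha_k^2Z_k$. The same contradiction follows once we show that the run is bounded.

Write $\phi_h=\sum_ia_i\sigma(u_i^Tx_h)$, and consider a visit to sample $h$. Both $r$ and $r'$ have the sign of $\xi_h$ and modulus at least $|\xi_h|/2$. The output step changes $\phi_h$ by $-\alpha_kr\|z_h\|^2$, and this change is at most $2\epsilon$ in modulus. So the vectors $z_h$ are bounded along the run.

Let $a_i'$ be the updated output weights. The hidden step adds $-\alpha_kr'a_i'x_h$ to each active $u_i$. Since $\sigma$ is nondecreasing, the contribution of every unit to $\phi_h$ either stays fixed or moves in the direction of $-r'$.

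If $|a_i'|>|a_i|$, then unit $i$ is active and $ra_i'<0$. Its preactivation therefore increases in the hidden step, and its contribution moves by $\alpha_k|r'|(a_i')^2\|x_h\|^2$. This is at most $2\epsilon$. Thus $|a_i|$ cannot increase to a value above a fixed bound, and the output weights are bounded.

It follows that whenever $u_i$ moves, it moves along some $x_h$, and $|u_i^Tx_h|$ is bounded both before and after the move. By Lemma 4 in Appendix A, every $u_i$ is bounded. □

## 4 Discussion on the limiting behaviour and on the assumptions

In the smallest network the limit of BIG can be computed.

**Proposition 6** (An exact limit) *Let $f_h(a,b)=\frac12(a\,\sigma(b)-y_h)^2$, where the labels have mean $\bar y$, minimum $y_->0$ and maximum $y_+>y_-$. Start with $0<a\le b$ and $ab\in[y_-,y_+]$. Visit the terms in the order $1,\dots,H$, updating $a$ before $b$. For every small enough constant stepsize $\alpha$,*

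$$(a^k,b^k)\to\big(y_H\sqrt\alpha,\;1/\sqrt\alpha\big),\qquad \partial_af(a^k,b^k)\to H(y_H-\bar y)/\sqrt\alpha.$$

*Proof* Put $s=\alpha b^2$ and $q=\alpha a^2$. We show that before every visit

$$a,b>0,\qquad s<1,\qquad ab\in[y_-,y_+],\qquad (1-s)\exp(q)\le1.$$

These conditions hold initially for small $\alpha$. They imply that $sq$ is comparable to $\alpha^2$, and that $q\le2s$ if $s\le1/2$. Hence $q=O(\alpha)$ and $s\ge c\alpha$.

Let $r=ab-y_h$, and denote updated values by a prime. The first step moves $ab$ a fraction $s$ of the way to $y_h$. So $a'>0$ and $q'=O(\alpha)$. The second step moves the product a further fraction $q'<1$ of the way to $y_h$. So the product stays in $[y_-,y_+]$, and $b'>0$.

From $a'-a=-\alpha rb$ and $b'-b=-\alpha(1-s)ra'$ we compute

$$1-s'=(1-s)\big[1-(q'-q)-\alpha^2sr^2-\alpha^2(1-s)q'r^2\big].$$

The bracket equals $1+O(\alpha)$, so it is positive. Using $1-x\le\exp(-x)$, we get

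$$0<(1-s')\exp(q')\le(1-s)\exp(q)\exp(-\alpha^2sr^2).$$

This completes the induction.

A visit moves the product by at most $|r|$, so in every epoch some visit has $|r|\ge(y_+-y_-)/(2H)$. Since $s\ge c\alpha$, the last inequality gives $s\to1$. Hence the product after each visit to $h$ tends to $y_h$, and both limits follow. □

However small $\alpha$ is, the method ends up fitting the last sample exactly. For $H=2$ the loss tends to twice its minimum, and the gradient at the limit grows as $\alpha$ decreases. This does not contradict Proposition 6 of Palagi and Seccia (2021), whose constants refer to a fixed bounded set. It shows that such a set cannot be chosen independently of the stepsize.

We finally check that the assumptions of Theorem 1 hold in standard regression models. Let $\phi(w;x)$ denote a scalar network output. Call $\bar w$ *identifiable* for a compactly supported input distribution if no preactivation vanishes on the support, and the matrix

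$$F=\mathbb E\big[\nabla_w\phi(\bar w;x)\nabla_w\phi(\bar w;x)^T\big]$$

has a positive diagonal and a kernel of dimension $m$.

**Proposition 7** (Regular minimizers with a small defect) *Consider the squared loss on single samples.*

*(a) Let $\bar w$ be identifiable. Draw independent samples with labels $\phi(\bar w;x)+\xi$, where $\xi$ is bounded, independent of $x$, centred and of positive variance. Almost surely, for all large $H$ there is a regular minimizer $w_H$, with $w_H\to\bar w$ and $\eta\to0$.*

*(b) Let $\bar w$ be identifiable for a distribution with finite support. If each support point is used twice, with labels $\phi(\bar w;x)\pm\varsigma$ and $\varsigma>0$, then $\bar w$ is a regular global minimizer with $\eta=0$.*

*(c) For all $L\ge2$ and $p\ge2$, the network with $p$ inputs and hidden levels of width $p$ has weights that are identifiable for a distribution with finite support.*

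The proof is in Appendix B.

## 5 Conclusion

On unregularized, bias-free ReLU networks, updating the layers one after another changes which stepsizes can be used. At regular minimizers with a small noise defect, with at least three layers in forward or backward order, square summability is necessary for BIG and unnecessary for IG. The effect is slow: by the proof of Proposition 3(a), a nearby run with a small constant stepsize $\alpha$ stays in the tube for at least $c/\alpha^2$ epochs. Normalizing the hidden units after each epoch removes it near regular minimizers.

Our results do not cover weight decay, activations that are not homogeneous, exact interpolation of the data, or layer orders that change during the run. In particular, they make no claim about the regularized sigmoid networks tested by Palagi and Seccia (2020).

## Appendix A: A boundedness lemma

The following is a variant of the perceptron boundedness theorem of Block and Levin (1970).

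**Lemma 4** *For every finite set $X$ of vectors there is a constant $C$ with the following property. Suppose that, for $l=1,\dots,T$, the difference $u_l-u_{l-1}$ is a multiple of some $x_l\in X$, and that $|x_l^Tu_{l-1}|\le M$ and $|x_l^Tu_l|\le M$. Then $\|u_T-u_0\|\le CM$.*

*Proof* We use induction on the dimension of $V=\mathrm{span}\{x_1,\dots,x_T\}$. Dimension zero is trivial.

Let $p$ be the largest index such that $x_p,\dots,x_T$ span $V$. For $l\ge p$, the vectors used after step $l$ span a smaller space. By induction $\|u_T-u_l\|\le C'M$, and so $|x_l^Tu_T|\le(1+C'\|x_l\|)M$.

These $x_l$ span $V$, and $X$ has finitely many subsets. Hence the projection of $u_T$ on $V$ has norm at most $C''M$. The hypotheses are symmetric under time reversal, so the same bound holds for $u_0$. Since $u_T-u_0\in V$, the claim follows. □

## Appendix B: Proof of Proposition 7

(a) The expected loss has zero gradient and Hessian $F$ at $\bar w$. The positive diagonal gives supported paths, so the kernel of $F$ is the tangent space of the orbit. Let $\mathcal N$ be its orthogonal complement.

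By the uniform law of large numbers, $f/H$ converges almost surely to the expected loss in $C^2$ on a neighbourhood of $\bar w$. For large $H$, its restriction to $\bar w+\mathcal N$ therefore has a nondegenerate local minimizer $w_H$, and $w_H\to\bar w$. In the local coordinates $(t,u)\mapsto t\cdot(\bar w+u)$, the function $f$ does not depend on $t$. So $w_H$ is a local minimizer of $f$ satisfying (R1) and (R3). The same law gives

$$G_e/H\to\mathbb E[\xi^2]\,F_{ee}>0,\qquad B_{ei}/H\to-\mathbb E[\xi]\;\mathbb E[\psi_i(\partial_e\phi)^2]=0.$$

This proves (R2) and $\eta\to0$.

(b) The network fits the mean labels, so $\bar w$ is a global minimizer. All terms linear in the residuals cancel in pairs. Hence $B_{ei}=0$, and the Hessian is $\sum_h\nabla\phi_h\nabla\phi_h^T$, which has the same kernel as $F$. Finally, $G_e=\varsigma^2\sum_h(\partial_e\phi_h)^2>0$.

(c) We recover the weights from the jumps across the kinks, an idea used by Phuong and Lampert (2020). Let $\mathbf 1$ be the vector of ones and $\mathbf e_i$ the $i$th unit vector. Take

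$$W_j=I-\tfrac1{2p}\mathbf 1\mathbf 1^T\quad(j<L),\qquad W_L=\mathbf 1^T,\qquad P_j=W_j\cdots W_1.$$

For $j<L$, the inverse $W_j^{-1}=I+\frac1p\mathbf 1\mathbf 1^T$ has positive entries. At the input $\mathbf 1$, all units are active and all derivatives $\partial_e\phi$ are positive.

For unit $i$ at hidden level $j$, consider the two inputs $P_j^{-1}(\mathbf 1-\mathbf e_i\pm\kappa\mathbf e_i)$, with $\kappa>0$ small. At both inputs all earlier levels are fully active, and at every later hidden level exactly unit $i$ is inactive. The two patterns differ only at the chosen unit. The derivative $\chi$ of the output with respect to the activation of this unit is $1$ if $j=L-1$. Otherwise it is

$$\chi=-\frac{p-1}{2p}\Big(\frac{p+1}{2p}\Big)^{L-2-j}\ne0.$$

Near each listed input, including $\mathbf 1$, choose $p$ linearly independent inputs with the same pattern and no vanishing preactivation. Take the uniform distribution on all of them. Then $F$ has a positive diagonal.

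On each of these patterns the network is a linear function of the input. A direction $\dot w\in\ker F$ leaves each such function unchanged to first order. The difference of the two functions attached to a unit is $\chi$ times row $i$ of $P_j$. So the first-order variation of this row is a multiple of the row itself.

The tangent direction $t$ of the orbit varies this row by $t_i$ times the row. After subtracting such a direction from $\dot w$, we therefore have $\dot P_j=0$ for all $j<L$. Invertibility gives $\dot W_j=0$ for $j<L$, and the fully active pattern gives $\dot W_L=0$. Thus $\ker F$ is the tangent space of the orbit, which has dimension $m$. □

## References

Bertsekas DP, Tsitsiklis JN (2000) Gradient convergence in gradient methods with errors. SIAM J Optim 10(3):627–642

Block HD, Levin SA (1970) On the boundedness of an iterative procedure for solving a system of linear inequalities. Proc Am Math Soc 26:229–235

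Bona-Pellissier J, Malgouyres F, Bachoc F (2022) Local identifiability of deep ReLU neural networks: the theory. In: Advances in neural information processing systems

Du SS, Hu W, Lee JD (2018) Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. In: Advances in neural information processing systems

Kunin D, Sagastuy-Brena J, Ganguli S, Yamins DLK, Tanaka H (2021) Neural mechanics: symmetry and broken conservation laws in deep learning dynamics. In: International conference on learning representations

Li X, Milzarek A, Qiu J (2023) Convergence of random reshuffling under the Kurdyka–Łojasiewicz inequality. SIAM J Optim 33(2)

Li Z, Wang T, Arora S (2022) What happens after SGD reaches zero loss? A mathematical framework. In: International conference on learning representations

Nguyen LM, Tran-Dinh Q, Phan DT, Nguyen PH, van Dijk M (2021) A unified convergence analysis for shuffling-type gradient methods. J Mach Learn Res 22

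Palagi L, Seccia R (2020) Block layer decomposition schemes for training deep neural networks. J Global Optim 77(1):97–124

Palagi L, Seccia R (2021) On the convergence of a block-coordinate incremental gradient method. Soft Comput. https://doi.org/10.1007/s00500-021-05695-4

Phuong M, Lampert CH (2020) Functional vs. parametric equivalence of ReLU networks. In: International conference on learning representations

Rosca M, Wu Y, Dherin B, Barrett DGT (2021) Discretization drift in two-player games. In: International conference on machine learning

Solodov MV (1998) Incremental gradient algorithms with stepsizes bounded away from zero. Comput Optim Appl 11(1):23–35

Tsiolis KC, Mousavi-Hosseini A, Erdogdu MA (2025) From information to generative exponent: learning rate induces phase transitions in SGD. arXiv:2510.21020

Xu Y, Yin W (2015) Block stochastic gradient iteration for convex and nonconvex optimization. SIAM J Optim 25(3):1686–1716

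Zhu S, Zeng J, Kou Z, Tong Y, Liu Y (2026) Predicting block-coordinate performance via cross-curvature. arXiv:2609.33489

Ziyin L, Wang M, Li H, Wu L (2024) Parameter symmetry and noise equilibrium of stochastic gradient descent. In: Advances in neural information processing systems
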